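# Strict Bad Local Minima on All Generic Inputs: The Transition Width of Sigmoid-Type Networks with One Wide Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ding and Sun proved that a network has no bad basin once its last hidden layer has $N$ neurons, where $N$ is the number of samples. We show that nearly this width is necessary on **every generic set of inputs**. We consider fully connected networks of any depth with biases, scalar output and quadratic loss. The activation is analytic and non-holonomic, such as sigmoid, tanh, softplus or Swish. Let the last hidden layer have $k$ inputs, and let the layers below it have $P$ parameters. Assume that $P+k^2=o(N)$, and that $k\to\infty$ or $k=1$. Then, for all inputs outside a closed null set and every width from $2$ to $(1-o(1))N$, an open set of labels produces a bad local minimum with positive definite Hessian. About $2N/k$ neurons already fit all labels. For one hidden layer, input dimension $d$ and $N$ polynomial in $d$, the bound is $N-O(d\sqrt N)$, and the bad minimum can be almost as poor as the zero predictor. For one-hidden-layer ReLU networks and all inputs in general position, an open set of labels produces a spurious valley at each width up to $(N-3d+1)/2$.

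## 1 Introduction

Over-parameterization is the usual explanation for why neural networks can be trained despite non-convexity. The word has two meanings. The weak one is that there are more *parameters* than samples, which is roughly what is needed to fit the data. The strong one is that a single layer has more *neurons* than there are samples. For one hidden layer, the two differ by a factor of the input dimension.

Li, Ding and Sun [1] showed that the strong form removes all bad basins, for any depth and any continuous activation. Practical networks often satisfy only the weak form. A specially built dataset on which they have bad basins would not be very informative, since real inputs might be more favorable. Is there an open family of inputs on which far fewer than $N$ neurons already exclude bad basins, whatever the labels?

### 1.1 Main Contributions

We answer this question in the negative for a broad class of networks with biases, scalar output and quadratic loss. For fixed inputs $X$, let $m^*(X)$ be the width of the last hidden layer from which on no labels produce a bad basin. The theorem of [1] gives $m^*(X)\le N$.

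Our main result concerns analytic activations that solve no linear differential equation with polynomial coefficients. For any depth and all generic $X$,
$$m^*(X)\ \ge\ N-P-C\big(k\sqrt N+N/k\big).$$
Here $k$ is the number of inputs of the last hidden layer, $P$ is the number of parameters below it, and $C$ is an absolute constant. Thus $m^*(X)=(1-o(1))N$ when $k\to\infty$ and $P+k^2=o(N)$. The same holds when $k=1$ and $P=o(N)$. No distribution is assumed for the inputs, and all layers are trained.

We prove two further results for one hidden layer. First, for the same activations and generic inputs, start from arbitrary labels and any $n$ samples, with $1\ll d^2\ll n$. Changing only those $n$ labels can create a strict bad local minimum at width $(1-o(1))n$, with nearly the loss of the zero predictor. Second, ReLU networks need width about $(N-3d)/2$ to exclude spurious valleys for all labels, on every input set in general position.

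The proof of the main result has three steps. We first find polynomials whose number of independent isolated zeros is almost their number of coefficients. We then show that on generic inputs, the labels can reproduce any such polynomial in a tiny region of weight space. Finally, we place one neuron at each zero. Constraining the neurons separately would use at least $k$ labels per neuron. Here they share one Taylor expansion, and each costs about one label.

### 1.2 Related Works and Discussions

**Wide networks.** The sufficiency of width $N$ goes back to work such as [4], and is proved in various forms in [1, 5, 6]. The later version [2] of [1] introduces the transition width. For scalar inputs without biases, it constructs a basin at each width below $N$ using a specially chosen activation. For a given smooth activation, it constructs one at width $1$, which leaves the range $1<m^*\le N$. The survey [3] names general conditions for the existence of basins as a topic needing further research.

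**Bad local minima.** Two results are closest to ours. Ding, Li and Sun [7] construct bad local minima for smooth activations and generic inputs with $N\gtrsim d^2$. Their construction works at arbitrary width, so the minima cannot in general be strict. We borrow the device of choosing the residual first and the labels afterwards. Sharifnassab, Salehkaleybar and Golestani [8] obtain ReLU minima without descent paths at width $N-O(d)$, on specially constructed datasets. Our ReLU bound is about half of theirs but holds on all inputs in general position. Exactly duplicated neurons create flat plateaus [9, 10]. Our neurons are close together but distinct, and our smooth minima are isolated.

**Mild over-parameterization.** About $N/d$ neurons, up to a constant, suffice to fit generic data [11, 12]. At comparable widths, favorable properties are known for differentiable local minima under dropout noise [13] and for most activation patterns [14]. In the regimes we treat, these cannot be strengthened to the absence of bad basins or valleys for all labels.

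**Tools.** The grid polynomial and its dimension count come from lower bounds on Carathéodory numbers of moment problems, due to di Dio and Kummer [15]; see also [16]. The plane curve used for $k=1$ is a rational Harnack curve [17]. Weighted rescaling is familiar from Viro's patchworking [18], and passing to lowest-order Taylor terms follows de Boor and Ron [19]. What is new here is the transfer of these configurations to the loss of a network on arbitrary generic inputs.

### 1.3 Paper Organization

Section 2 sets up the model, and Section 3 states the results. Section 4 proves the theorems, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Preliminaries

Consider $H\ge1$ hidden layers of widths $d_1,\dots,d_H$ and input dimension $d_0=d$. Biases are included by appending a constant coordinate:
$$z^0(x)=(x,1),\qquad z^h(x)=\big(\sigma(W_hz^{h-1}(x)),\,1\big),\qquad W_h\in\mathbb R^{d_h\times(d_{h-1}+1)}.$$
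Write
$$m=d_H,\qquad k=d_{H-1},\qquad D=k+1,\qquad \theta=(W_1,\dots,W_{H-1})\in\mathbb R^P,\qquad z_\theta=z^{H-1}.$$
For $H=1$ we have $k=d$ and $P=0$.

Given inputs $X=(x_1,\dots,x_N)$, a neuron of the last hidden layer with weight $w\in\mathbb R^D$ produces the vector
$$\phi_\theta(w)=\big(\sigma(w\cdot z_\theta(x_i))\big)_{i=1}^N.$$
For labels $y\in\mathbb R^N$, the empirical loss is
$$E(\theta,w_1,\dots,w_m,a)=\frac12\Big\|\sum_{j=1}^m a_j\phi_\theta(w_j)-y\Big\|^2 .$$
When $\theta$ is fixed we drop it from the notation. For $r\in\mathbb R^N$ we put
$$g_r(w)=\langle r,\phi(w)\rangle .$$

A statement holds for *generic* points if it holds outside the zero set of a real-analytic function that is not identically zero. Such a set is closed and has measure zero [20]. In particular, inputs drawn from any density are generic with probability one.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1.** *The activation $\sigma$ is real-analytic on $\mathbb R$ and non-holonomic: an identity $\sum_{j=0}^Jp_j(t)\sigma^{(j)}(t)\equiv0$ with polynomials $p_j$ forces all $p_j=0$.*

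A solution of such an equation can have complex singularities only at zeros of the leading coefficient. Sigmoid, tanh and Swish have infinitely many complex poles, so they satisfy Assumption 1. So does softplus, because derivatives of holonomic functions are holonomic. GELU and sine are holonomic and are not covered. ReLU is treated in Section 3.3.

### 3.2 Main Theorem

**Definition 1.** *A local minimum is **bad** if it is not global. It is **nondegenerate** if its Hessian is positive definite.*

A nondegenerate bad local minimum is strict. It is therefore a *bad basin*, that is, a setwise strict local minimum in the sense of [1] that is not global.

**Definition 2 (Transition width).** *Fix $\sigma$, the lower widths and $X$. Then $m^*(X)$ is the least positive integer such that $E$ has no bad basin for any $m\ge m^*(X)$ and any $y$.*

By [1, Theorem 1], $m^*(X)\le N$ for every continuous $\sigma$, provided that the inputs are distinct in some coordinate.

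**Theorem 1.** *Suppose that Assumption 1 holds, and let the depth and lower widths be arbitrary. For generic $X$ and each $m\ge2$ in any of the following ranges, there is a nonempty open set of labels for which $E$ has a nondegenerate bad local minimum.*

*(a) For any integer $q\ge2$, with a constant $C_q$ depending only on $q$,*
$$m\le N-P-C_q\big(k\sqrt N+N/k^{q-1}\big).$$

*(b) If $k=1$, then $m\le N-P-8\sqrt N$.*

*(c) For fixed lower widths, fixed $\delta>0$ and all sufficiently large $N$,*
$$m\le\big(1-(k+1)2^{-(k+1)}-\delta\big)N.$$

The constant $1-(k+1)2^{-(k+1)}$ is always at least $1/2$, and it exceeds $0.99$ for $k\ge9$. Combining Theorem 1 with the upper bound of [1] gives the following.

**Corollary 1.** *Under Assumption 1, generic inputs satisfy $m^*(X)=(1-o(1))N$ whenever $P+k^2=o(N)$ and either $k\to\infty$ or $k=1$. If $H=1$ and $N\le d^{2q}$ with $q\ge2$, then*
$$N-O_q(d\sqrt N)\le m^*(X)\le N .$$

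These basins are not caused by a lack of capacity. The next statement is a variant of a result of [12].

**Proposition 1.** *Under Assumption 1, for generic $X$ and $m\ge2\lceil N/(k+2)\rceil$, every label vector can be fitted exactly.*

So for large $k$, the width that removes basins exceeds the width that fits the data by a factor of order $k$.

### 3.3 Further Results for One Hidden Layer

The labels used for Theorem 1 are, up to scale, close to the outputs of a network with one neuron in its last hidden layer. The resulting loss is small compared with $\|y\|^2$. For $H=1$ we can make the loss nearly maximal and also prescribe many of the labels.

**Theorem 2.** *Let $H=1$, let Assumption 1 hold, and fix $q\ge2$. The following holds for generic $X$. Take any $y^\circ\in\mathbb R^N$, any set $T$ of $n$ samples, any $\delta>0$, and any width*
$$1\le m\le n-C_q\big(d\sqrt n+n/d^{q-1}\big).$$
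*Then there is a label vector $y$, equal to $y^\circ$ outside $T$, for which $E$ has a nondegenerate bad local minimum of value at least $(1-\delta)\frac12\|y\|^2$.*

We do not bound the size of the changed labels.

ReLU networks have no strict local minima, because neurons can be rescaled. The appropriate notion is a *spurious valley*: a connected component of a sublevel set on which the infimum of $E$ exceeds its global infimum.

**Theorem 3.** *Let $H=1$ and $\sigma(t)=\max(t,ct)$ with $0\le c<1$. Suppose that any $d+1$ of the inputs are affinely independent. Then for each $1\le m\le(N-3d+1)/2$, there is a nonempty open set of labels for which $E$ has a spurious valley.*

## 4 Proof of Theorem 1

We look for a residual $r$ such that $g_r$ has many zeros that are strict local extrema. A neuron placed at such a zero, with an output weight of the matching sign, cannot move without raising the loss.

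**Step 1: Solve the problem for polynomials.**

Give the variables $\xi_1,\dots,\xi_D$ positive integer weights $\omega_i$, and put $\operatorname{wt}(\alpha)=\sum_i\omega_i\alpha_i$. For a positive integer $\ell$, let
$$\Lambda=\{\alpha:\operatorname{wt}(\alpha)\le\ell\},\qquad \mathcal P=\operatorname{span}\{\xi^\alpha:\alpha\in\Lambda\}.$$

**Definition 3.** *A **pattern** of degree $\ell$ consists of such weights, a polynomial $Q\in\mathcal P$, and a finite set $Z\subset\mathbb R^D$ with two properties:*

1. *At every point of $Z$, both $Q$ and $\nabla Q$ vanish, and $\nabla^2Q$ is positive or negative definite.*
2. *Every real function on $Z$ is the restriction of an element of $\mathcal P$.*

*Its **cost** is $|\Lambda|$ and its **yield** is $|Z|$.*

Let $M(D,n)$ be the largest total yield of a list of patterns with a common degree and total cost at most $n$.

**Lemma 1.** *Let $D\ge2$.*

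*(a) $M(D,n)\ge n-C_q'(D\sqrt n+n/D^{q-1})$ for each $q\ge2$, with $C_q'$ depending only on $q$.*

*(b) $M(2,n)\ge n-6\sqrt n$.*

*(c) $\liminf_{n\to\infty}M(D,n)/n\ge1-D2^{-D}$.*

**Step 2: Show that the derivatives of the neurons are independent.**

One neuron will be reserved to hold the lower layers in place. Write $\vartheta=(\theta,w_0)$ and $f_\vartheta(x)=\sigma(w_0\cdot z_\theta(x))$.

**Lemma 2.** *Under Assumption 1, for any $L,\ell\ge1$ there exist $\vartheta^*=(\theta^*,w_0^*)$ and $c_1,\dots,c_L\in\mathbb R^D$ such that the following functions of $x$ are jointly linearly independent:*

- *$f_{\vartheta^*}$ and its $P+D$ first partial derivatives in $\vartheta$;*
- *$\partial_w^\alpha\,\sigma(w\cdot z_{\theta^*}(x))\big|_{w=c_l}$, for $1\le l\le L$ and $|\alpha|\le\ell$.*

For any $n$ linearly independent analytic functions, the determinant of their values at $n$ points is a nonzero analytic function of those points. Hence any $n\le N$ of the functions in Lemma 2 give independent vectors in $\mathbb R^N$ for generic $X$. Generically they stay independent on every subset of at least $n$ samples. This is the only way in which the inputs enter the proof.

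**Step 3: Transplant the patterns into weight space.**

**Proposition 2.** *Let $\phi:\mathbb R^D\to\mathbb R^N$ be analytic, and take $L$ patterns of a common degree with index sets $\Lambda_1,\dots,\Lambda_L$. Suppose that the vectors*
$$e_1,\dots,e_b\quad\text{and}\quad\partial^\alpha\phi(c_l)\quad(1\le l\le L,\ \alpha\in\Lambda_l)$$
*are jointly independent. Then for every $\mu$ between $1$ and the total yield, there exist $r\in\mathbb R^N$ and $w_1^*,\dots,w_\mu^*\in\mathbb R^D$ such that:*

*(i) $r$ is orthogonal to $e_1,\dots,e_b$;*

*(ii) $g_r(w_j^*)=0$, $\nabla g_r(w_j^*)=0$, and $\nabla^2g_r(w_j^*)$ is definite for each $j$;*

*(iii) $e_1,\dots,e_b,\phi(w_1^*),\dots,\phi(w_\mu^*)$ are linearly independent.*

**Proof of Theorem 1.** Put $b=P+D+1$. By Lemma 1, it suffices to treat $2\le m\le1+M(D,N-b)$.

Choose patterns attaining $M(D,N-b)$ and apply Lemma 2. Let $\phi=\phi_{\theta^*}$. Let $e_1,\dots,e_b$ be the vectors of values on $X$ of $f_{\vartheta^*}$ and its partial derivatives, in that order. Proposition 2 involves at most $N$ vectors, so it applies for generic $X$. Use it with $\mu=m-1$.

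*A limit problem.* Let $s_j=\pm1$ be the sign of $\nabla^2g_r(w_j^*)$. For $\eta>0$ define
$$y_0=\eta\sum_{j=1}^\mu s_j\phi(w_j^*)-r,\qquad 
E_0(\beta,a,w)=\frac12\Big\|\sum_{i=1}^b\beta_ie_i+\sum_{j=1}^\mu a_j\phi(w_j)-y_0\Big\|^2 .\tag{1}$$
At the point $\beta=0$, $a_j=\eta s_j$, $w_j=w_j^*$, the residual is $r$. By (i) and (ii), this point is critical. Its Hessian form in a direction $(\dot\beta,\dot a,\dot w)$ is
$$\Big\|\sum_i\dot\beta_ie_i+\sum_j\dot a_j\phi(w_j^*)+\eta\sum_js_j\phi'(w_j^*)\dot w_j\Big\|^2+\eta\sum_js_j\,\dot w_j^\top\nabla^2g_r(w_j^*)\dot w_j .\tag{2}$$
The additional terms $2\dot a_j\nabla g_r(w_j^*)\cdot\dot w_j$ vanish by (ii). Both parts of (2) are nonnegative. If (2) is zero, then $\dot w=0$, and (iii) gives $\dot\beta=0$ and $\dot a=0$. So the point is a nondegenerate local minimum of value $\frac12\|r\|^2$.

Since $g_r\not\equiv0$, there are $\bar a,\bar w$ with $\|\bar a\phi(\bar w)+r\|<\|r\|$. As $\eta\to0$ we have $y_0\to-r$. For small $\eta$, the single neuron $(\bar a,\bar w)$ therefore gives a value of $E_0$ below $\frac12\|r\|^2$. Fix such an $\eta$, so that the local minimum is bad.

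*Return to the network.* For $t>0$, take the labels $y=e_1/t+y_0$. Give the reserved neuron the output weight $1/t+\beta_1$, and put $\vartheta=\vartheta^*+t(\beta_2,\dots,\beta_b)$. This is an invertible affine change of the parameters. The residual of the network is
$$\frac{f_\vartheta(X)-f_{\vartheta^*}(X)}{t}+\beta_1f_\vartheta(X)+\sum_{j=1}^\mu a_j\phi_\theta(w_j)-y_0 .$$
This expression extends analytically to $t=0$, where it equals the residual in (1).

By the implicit function theorem, the nondegenerate local minimum persists for all small $t>0$ and all small changes of $y_0$. The comparison point still has a smaller loss, by continuity. Fixing one such $t$ gives an open set of labels. □

### 4.1 Proof of Proposition 2

Let $\ell$ be the common degree, and put $\psi_{l,\alpha}=\partial^\alpha\phi(c_l)/\alpha!$. For pattern $l$, with weights $\omega$ and weight function $\operatorname{wt}_l$, let
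$$S_{l,\varepsilon}\xi=(\varepsilon^{\omega_1}\xi_1,\dots,\varepsilon^{\omega_D}\xi_D).$$
Taylor expansion in $\varepsilon$ gives
$$\phi(c_l+S_{l,\varepsilon}\xi)=\sum_{\alpha\in\Lambda_l}\varepsilon^{\operatorname{wt}_l(\alpha)}\xi^\alpha\psi_{l,\alpha}+\varepsilon^{\ell+1}R_l(\varepsilon,\xi),\tag{3}$$
with $R_l$ smooth.

By independence, there are vectors $\psi^*_{l,\alpha}$ that are dual to the $\psi_{l,\alpha}$ and orthogonal to all $e_i$. For a tuple $\mathbf Q=(Q_1,\dots,Q_L)$ with $Q_l=\sum_{\alpha\in\Lambda_l}Q_{l,\alpha}\xi^\alpha$, define
$$r_\varepsilon(\mathbf Q)=\sum_{l}\sum_{\alpha\in\Lambda_l}\varepsilon^{-\operatorname{wt}_l(\alpha)}Q_{l,\alpha}\,\psi^*_{l,\alpha}.$$
By (3),
$$G_l(\varepsilon,\mathbf Q,\xi):=g_{r_\varepsilon(\mathbf Q)}(c_l+S_{l,\varepsilon}\xi)=Q_l(\xi)+\varepsilon\big\langle\varepsilon^\ell r_\varepsilon(\mathbf Q),R_l(\varepsilon,\xi)\big\rangle .\tag{4}$$
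The vector $\varepsilon^\ell r_\varepsilon(\mathbf Q)$ is polynomial in $\varepsilon$. Hence $G_l$ extends smoothly to $\varepsilon=0$, where it equals $Q_l(\xi)$.

Let $\mathbf Q^0$ be the tuple of pattern polynomials. Select $\mu$ points from the disjoint union of the sets $Z_l$, and write them as $\zeta_j\in Z_{l(j)}$. By property 2 of a pattern, there are tuples $\mathbf L^1,\dots,\mathbf L^\mu$ with $L^i_{l(j)}(\zeta_j)=\delta_{ij}$. Put $\mathbf Q(\lambda)=\mathbf Q^0+\sum_i\lambda_i\mathbf L^i$, and consider the system
$$G_{l(j)}(\varepsilon,\mathbf Q(\lambda),\xi^j)=0,\qquad \nabla_\xi G_{l(j)}(\varepsilon,\mathbf Q(\lambda),\xi^j)=0\qquad(1\le j\le\mu)\tag{5}$$
in the unknowns $\lambda\in\mathbb R^\mu$ and $\xi^1,\dots,\xi^\mu\in\mathbb R^D$.

At $\varepsilon=0$, it has the solution $\lambda=0$, $\xi^j=\zeta_j$. Its Jacobian there is
$$\begin{pmatrix}I&0\\ *&\operatorname{diag}_j\nabla^2Q^0_{l(j)}(\zeta_j)\end{pmatrix},$$
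which is invertible. So (5) has a solution for small $\varepsilon>0$, and the Hessians in $\xi$ remain definite. Set
$$r=r_\varepsilon(\mathbf Q(\lambda)),\qquad w_j^*=c_{l(j)}+S_{l(j),\varepsilon}\xi^j .$$
This gives (i) and (ii).

For (iii), note that each $r_\varepsilon(\mathbf L^i)$ is orthogonal to $e_1,\dots,e_b$. By (4), $\langle r_\varepsilon(\mathbf L^i),\phi(w_j^*)\rangle\to\delta_{ij}$ as $\varepsilon\to0$. Thus for small $\varepsilon$ the vectors $\phi(w_j^*)$ are independent modulo the $e_i$. □

### 4.2 Proof of Theorem 2

No neuron needs to be reserved, so take $b=0$ and $\mu=m$. By Lemma 1(a), there are patterns of total cost at most $n$ and total yield at least $m$. For generic $X$, the vectors $\psi_{l,\alpha}$ are independent on every set of $n$ samples. We may therefore take the dual vectors to be supported in $T$.

For a vector $\rho$ supported outside $T$, replace $r_\varepsilon(\mathbf Q)$ by
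$$r=r_\varepsilon(\mathbf Q)+\rho-\sum_{l,\alpha}\langle\rho,\psi_{l,\alpha}\rangle\psi^*_{l,\alpha}.$$
Then $r=\rho$ outside $T$. The added vector is orthogonal to every $\psi_{l,\alpha}$, so it changes (4) by $\varepsilon^{\ell+1}$ times a smooth function.

Let $s_j$ be the sign of $\nabla^2Q^0_{l(j)}(\zeta_j)$. Form the system (5) with $\rho$ as a parameter, and then substitute
$$\rho=\Big(\eta\sum_js_j\phi(c_{l(j)}+S_{l(j),\varepsilon}\xi^j)-y^\circ\Big)\Big|_{T^c}.$$
At $\varepsilon=0$ the system is unchanged. It therefore has a solution that depends smoothly on $(\varepsilon,\eta)$ near $(0,0)$, and (ii) and (iii) hold as before for small $\varepsilon>0$.

Fix such an $\varepsilon$ and put $y=\eta\sum_js_j\phi(w_j^*)-r$. Then $y=y^\circ$ outside $T$. By (2), for small $\eta>0$ there is a nondegenerate local minimum of value $\frac12\|r\|^2$.

As $\eta\to0$, the residual $r$ tends to a vector $r^0$ with $g_{r^0}\not\equiv0$, and $y\to-r^0$. Hence $\|r\|/\|y\|\to1$. For small $\eta$, a single neuron correlated with $r^0$ has a strictly smaller loss. □

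### 4.3 Proof of Theorem 3

The idea is to confine all neurons to a plane in weight space, where the problem becomes one-dimensional. Write $\tilde x_i=(x_i,1)$.

*Choice of samples.* Take a set $S$ of $d-1$ samples, and let
$$\Pi=\{w:w\cdot\tilde x_s=0\text{ for all }s\in S\}.$$
By general position, $\Pi$ is a plane, and the remaining $\tilde x_i$ define nonzero, pairwise non-proportional functionals on it. Choose a basis $p,e$ of $\Pi$ with $e\cdot\tilde x_i\ne0$ for $i\notin S$, and put $w(\tau)=p+\tau e$. Then
$$w(\tau)\cdot\tilde x_i=\gamma_i(\tau-\tau_i),$$
with $\gamma_i\neq0$ and distinct numbers $\tau_i$.

Among the $2d+1$ samples with the smallest $\tau_i$, some $d+1$ have $\gamma_i$ of the same sign. Call this set $A$. After negating $p$ and $e$ if necessary, the sign is positive. Since $N\ge3d+2m-1$, at least $2m-1$ samples have larger $\tau_i$. Renumber $2m-1$ of them so that $\tau_1<\dots<\tau_{2m-1}$. Put $w_j^*=w(\tau_{2j-1})$.

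*Choice of the residual.* Every continuous piecewise affine function $\kappa$ with breakpoints among these $\tau_i$ has the form $\kappa(\tau)=G(w(\tau))$, where
$$G(w)=\sum_{i=1}^{2m-1}r_i\,\sigma(w\cdot\tilde x_i)+\lambda\cdot w .$$
Indeed, the $r_i$ set the slope jumps, and $\lambda\in\mathbb R^{d+1}$ sets the affine part. Put $r_s=B$ for $s\in S$, and determine $r$ on $A$ from
$$\sum_{i\in A}r_i\tilde x_i=\lambda-\frac{1+c}{2}B\sum_{s\in S}\tilde x_s .$$
Set all other entries of $r$ to zero. The open cone where $w\cdot\tilde x_i>0$ for all $i\in A$ contains every $w_j^*$. On this cone,
$$g_r(w)=G(w)+\frac{1-c}{2}B\sum_{s\in S}|w\cdot\tilde x_s| .$$
In particular, $g_r(w_j^*)=\kappa(\tau_{2j-1})$. These values are arbitrary, so the vectors $\phi(w_j^*)$ are independent.

Now choose $\kappa$ to vanish at $\tau_1,\tau_3,\dots,\tau_{2m-1}$ and to be positive elsewhere. Let $w'$ be the orthogonal projection of $w$ onto $\Pi$. Since $G$ is Lipschitz, for large $B$ we have
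$$g_r(w)\ge G(w')+\|w-w'\|$$
on the cone. By positive homogeneity, $g_r\ge0$ near $w_j^*$, with equality only on the ray through $w_j^*$.

*The valley.* Normalize the $w_j^*$ to unit length. Put $v^*=\eta\sum_j\phi(w_j^*)$ and $y=v^*-r$, with $\eta>0$. Then
$$E=\frac12\Big\|\sum_ja_j\phi(w_j)-v^*\Big\|^2+\sum_ja_jg_r(w_j)+\frac12\|r\|^2 .$$
On the manifold $\{\|w_j\|=1\text{ for all }j\}$, the point $o$ given by $a_j=\eta$, $w_j=w_j^*$ is thus a strict local minimum. For small $\eta$ it is bad, as in the proof of Theorem 1.

Choose a compact neighborhood $U$ of $o$ in this manifold, on which all $a_j>0$, and a point $o'$ such that
$$\min_{\partial U}E>E(o),\qquad \min_UE>E(o').$$
Both inequalities persist for nearby labels. The positive neuron-wise rescalings of $U$ form a closed set, whose boundary consists of the rescalings of $\partial U$. The component of $\{E\le E(o)\}$ containing $o$ cannot meet this boundary. It therefore stays in that closed set and is a spurious valley. □

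## 5 Conclusions

For analytic non-holonomic activations and small lower layers, with $k$ large or equal to one, the width condition of [1] is asymptotically necessary on every generic input set. In this regime, a guarantee against bad basins for all labels depends on the number of neurons, and the number of parameters is not enough.

Our labels are constructed. We give no lower bound on barrier heights, and we make no claim about gradient descent from a random initialization. Three questions remain open here: the exact leading constant for fixed $k\ge2$, the case of several wide layers, and whether the factor $1/2$ for ReLU can be removed on all inputs in general position.

## A Proof of Lemma 1

**Grid patterns.** Fix $q\ge2$ and $1\le K\le D$. Write $\xi=(u,v)\in\mathbb R^K\times\mathbb R^{D-K}$. Give the coordinates of $u$ weight $1$ and those of $v$ weight $q$, and take $\ell=2q$. With $p(t)=t(t-1)\cdots(t-q+1)$, let
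$$Q=\sum_{i=1}^Kp(u_i)^2+\|v\|^2,\qquad Z=\{(\alpha,0):\alpha\in\{0,\dots,q-1\}^K,\ |\alpha|\le2q\}.$$
Every point of $Z$ is a nondegenerate minimum of $Q$ with value zero. The polynomials $\prod_i\binom{u_i}{\alpha_i}$, for $(\alpha,0)\in Z$, lie in $\mathcal P$. Ordered by $|\alpha|$, their values on $Z$ form a unitriangular matrix. So this is a pattern, and its cost is
$$n_K=\binom{K+2q}{2q}+(D-K)\binom{K+q}{q}+\binom{D-K+1}{2}.$$

At most $K\binom{K+q}{q}$ indices $\alpha$ with $|\alpha|\le2q$ have an entry of size at least $q$. Therefore
$$n_K-|Z|\le D\binom{K+q}{q}+\binom{D-K+1}{2}\le(2^q+1)D\sqrt{n_K}.\tag{6}$$
Here we used $\binom{K+q}{q}^2\le\binom{2q}{q}\binom{K+2q}{2q}$ and $\binom{D-K+1}{2}\le\min(n_K,D^2)$.

**Part (a).** All constants below depend only on $q$. First take $\lfloor n/n_D\rfloor$ patterns with $K=D$. Since $n_D\ge D^{2q}/(2q)!$, inequality (6) shows that their total cost exceeds their total yield by at most $Cn/D^{q-1}$.

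A budget $R<n_D$ remains. Let $C_0$ be a large constant. While $R\ge C_0D^2$, we have $n_1\le R$, and we add the pattern with the largest $K$ such that $n_K\le R$. Then $K<D$ and $K\le CR^{1/(2q)}$, so
$$R-n_K<n_{K+1}-n_K\le\binom{K+2q}{2q-1}+D\binom{K+1+q}{q}\le C\big(R^{1-1/(2q)}+D\sqrt R\big)\le R/2 .$$
The remaining budget thus at least halves at each step. By (6), the total excess of cost over yield in these steps is at most $CD\sqrt n$. The budget left at the end is at most $\min(n,C_0D^2)\le\sqrt{C_0}\,D\sqrt n$. This proves (a).

**Part (c).** Use only patterns with $K=D$. By (6), the ratio of yield to cost is at least
$$1-D\binom{D+q}{D}\Big/\binom{D+2q}{D}.$$
Let $n\to\infty$ and then $q\to\infty$.

**Part (b).** Take unit weights and $\ell\ge3$. Consider the complex plane curve parameterized by
$$t\mapsto\big(t^\ell,(1+t)^\ell\big).$$
If $t\ne t'$ have the same image, then $|t|=|t'|$ and $|1+t|=|1+t'|$, so $t'=\bar t$. For $\operatorname{Im}t>0$, this identification occurs exactly when $\arg t=\pi i/\ell$ and $\arg(1+t)=\pi j/\ell$ for integers $0<j<i<\ell$. Each such pair determines one $t$. We obtain a set $Z$ of $\nu=\binom{\ell-1}{2}$ real points, each with exactly two preimages.

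The parameterization is otherwise injective. Hence the curve is the zero set of an irreducible real polynomial $Q$ of degree $\ell$. At a point of $Z$, the branch through $t$ is smooth and has slope
$$\Big(\frac{1+t}{t}\Big)^{\ell}\frac{t}{1+t},$$
which is not real. The two branches thus have distinct conjugate tangents. The lowest-order term of $Q$ at this point is a real multiple of a product of two independent conjugate linear forms. So $Q$ and $\nabla Q$ vanish there, and $\nabla^2Q$ is definite.

It remains to check interpolation. Complex polynomials of degree at most $\ell$, modulo $Q$, form a space of dimension $\binom{\ell+2}{2}-1$. They pull back injectively into the space $\mathcal B$ of polynomials in $t$ of degree at most $\ell^2$ that take equal values on each of the $\nu$ conjugate pairs. Since $2\nu\le\ell^2+1$, Lagrange interpolation shows that elements of $\mathcal B$ take arbitrary values on these pairs, and that
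$$\dim\mathcal B=\ell^2+1-\nu=\binom{\ell+2}{2}-1 .$$
The pullback is therefore onto $\mathcal B$. Taking real parts gives property 2.

This pattern has cost $\binom{\ell+2}{2}$ and yield $\binom{\ell-1}{2}$. For $n\ge10$, take the largest $\ell$ with $\binom{\ell+2}{2}\le n$. Then $n-\nu\le4\ell+2\le6\sqrt n$. For $n<10$ the claim is trivial. □

## B Proof of Lemma 2

Assumption 1 has two consequences.

- The functions $1,\sigma,\sigma',\sigma'',\dots$ are linearly independent over $\mathbb R[t]$. Indeed, differentiating a relation often enough removes its purely polynomial term.
- The powers $1,\sigma,\sigma^2,\dots$ are linearly independent over $\mathbb R[t]$. Otherwise all derivatives of $\sigma$ would lie in a finite extension of $\mathbb R(t)$, and $\sigma$ would be holonomic.

**Lemma 3.** *Let $\mathcal C$ be a finite-dimensional space of analytic functions on $\mathbb R^d$. Let $z$ be an analytic vector function on $\mathbb R^d$ whose first coordinate is nonconstant and whose last coordinate is $1$. Let $F_1,\dots,F_s$ be analytic on $\mathbb R$ and independent over $\mathbb R[t]$. Then for generic $w$, an identity $\sum_j\gamma_j(x)F_j(w\cdot z(x))\equiv0$ with $\gamma_j\in\mathcal C$ forces all $\gamma_j=0$.*

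*Proof.* Independence is witnessed by a determinant of values at finitely many points, and this determinant is analytic in $w$. So one suitable $w$ is enough.

Choose $x_0$ with $v=\nabla z_1(x_0)\ne0$. Choose a basis $b_i$ of $\mathcal C$ adapted to the filtration by order of vanishing at $x_0$. Its lowest-order Taylor terms $\pi_i$, of degrees $n_i$, are then linearly independent. Take $w$ with $w\cdot z(x)=(z_1(x)-z_1(x_0))/\delta$. As $\delta\to0$,
$$\delta^{-n_i}b_i(x_0+\delta\xi)\,F_j\big(w\cdot z(x_0+\delta\xi)\big)\ \longrightarrow\ \pi_i(\xi)F_j(v\cdot\xi)$$
pointwise. Restricting to lines parallel to $v$ shows that these limits are independent. Hence the functions on the left are independent for small $\delta$. □

For the moment, treat the reserved neuron as a layer $H$ of width one. We choose the layers $h=1,\dots,H$ in order, so that two properties hold.

**(I$_h$)** The nonconstant coordinates of $z^h$ satisfy no nontrivial polynomial relation of degree at most $\ell$ in each variable.

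**(II$_h$)** Let a dot denote the derivative along a direction in the parameters of the first $h$ layers. Suppose that $\sum_{j\le d_h}\lambda_j\dot z^h_j$ lies in the span of the coordinates of $z^h$, with all $\lambda_j\ne0$. Then the direction is zero.

In (I$_h$), the nonconstant coordinates are $z^h_1,\dots,z^h_{d_h}$. Both properties hold for $h=0$. Suppose that they hold for $h-1$. Let $\mathcal C_h$ be spanned by the coordinates of $z^{h-1}$ and their first derivatives in the parameters already chosen. Write $u_j$ for row $j$ of $W_h$, and put $t_j=u_j\cdot z^{h-1}$.

Choose the rows one at a time, each with nonzero entries and generic for two applications of Lemma 3.

- Take $F=(1,\sigma,\dots,\sigma^\ell)$, with $\mathcal C$ spanned by the monomials of degree at most $\ell$ in each earlier neuron of the layer. This gives (I$_h$).
- Take $F=(1,\sigma,\sigma')$, with $\mathcal C$ equal to $\mathcal C_h$ plus the spaces $\sigma(t_i)\mathcal C_h$ and $\sigma'(t_i)\mathcal C_h$ of the earlier neurons. This makes the following sum direct:
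$$\mathcal C_h+\sum_j\sigma(t_j)\,\mathcal C_h+\sum_j\sigma'(t_j)\,\mathcal C_h .$$

To check (II$_h$), note that $\dot z_j^h=\sigma'(t_j)\dot t_j$, where
$$\dot t_j=\dot u_j\cdot z^{h-1}+u_j\cdot\dot z^{h-1}\in\mathcal C_h .$$
Under the hypothesis of (II$_h$), directness forces $\dot t_j=0$ for every $j$. Applying (II$_{h-1}$) to the identity $\dot t_1=0$ shows that the direction vanishes in the lower layers. Then $\dot u_j\cdot z^{h-1}=0$, and (I$_{h-1}$) gives $\dot u_j=0$. This completes the induction.

By (I$_H$) and (II$_H$), the function $f_{\vartheta^*}$ and its partial derivatives are independent.

Finally, let $z=z_{\theta^*}$ and choose $c_1,\dots,c_L$ one at a time. We have
$$\partial_w^\alpha\,\sigma(w\cdot z)\big|_{w=c_l}=z^\alpha\,\sigma^{(|\alpha|)}(c_l\cdot z).$$
Apply Lemma 3 with $F=(1,\sigma,\sigma',\dots,\sigma^{(\ell)})$. Let $\mathcal C$ be spanned by all functions obtained so far and all $z^\alpha$ with $|\alpha|\le\ell$. In any linear relation, the coefficient $\sum_{|\alpha|=j}\lambda_\alpha z^\alpha$ of $\sigma^{(j)}(c_l\cdot z)$ must then vanish for each $j$. Setting the last variable to $1$ is injective on homogeneous polynomials of degree $j$. Hence (I$_{H-1}$) gives $\lambda_\alpha=0$ for all $\alpha$. □

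## C Proof of Proposition 1

We use the doubling argument of [12]. Apply Lemma 2 with $\ell=1$ and $L=\lceil N/(D+1)\rceil$, and fix $\theta=\theta^*$. For generic $X$, the vectors $\partial^\alpha\phi(c_l)$ with $|\alpha|\le1$ span $\mathbb R^N$. So the map
$$(a,w)\mapsto\sum_{l\le L}a_l\phi(w_l)$$
has a surjective differential at $a_l=1$, $w_l=c_l$. Its image therefore contains a nonempty open set $O$.

The outputs of networks of width at least $2L$ include $O-O$, which is a neighborhood of the origin. They are also closed under scaling, so they fill $\mathbb R^N$. □
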